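# A Short Proof of Carter's Convergence Theorem for Inexact Trust Region Methods in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carter analyzed a trust region algorithm in Hilbert space that tolerates large relative errors in both function and gradient values. The objective is bounded below and has a Lipschitz gradient on an open convex set containing the initial level set. Under his conditions on the steps, models and function errors, a one-sided bound on the gradient error gives $\liminf\|g_k\|=0$ for the approximate gradients. A relative bound in norm makes both the true and the approximate gradients tend to zero.

We give a short, self-contained proof of both results with the same error tolerances. The usual argument from lower limit to limit is replaced by a one-step inequality: the squared gradient norm cannot fall by more than a fixed multiple of the fall in the objective. We also state a domain condition that the original proof uses tacitly. It holds for every continuous objective, and an example shows that it cannot simply be omitted.

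## 1 Introduction

When an objective function is defined through a differential equation, each function or gradient value is the output of a simulation, and accuracy is expensive. It is then useful to know how inaccurate these values may be. Carter [3] answered this question for trust region methods in Hilbert space. His theory allows relative gradient errors of one half or more, and it does not require a gradient to be recomputed after a rejected step.

His main result has two parts, Theorems 3.3 and 3.4 of [3]. Both concern an objective that is bounded below and has a Lipschitz gradient near the level set, with trial steps that achieve a fraction of the Cauchy decrease. The first part also needs a lower bound on the model curvature, and it needs short steps to approach the steepest descent direction of the model. It shows that a subsequence of the approximate gradients tends to zero. The second part strengthens the gradient error condition and obtains convergence of the whole sequence.

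In this paper we derive each part by summing an inequality between consecutive iterations. For the first part we keep the classical outline, but remove both of Carter's preparatory lemmas and his trigonometric calculation. For the second part we use a different argument. The earlier trust region proofs known to us follow the iterates until the gradient crosses a threshold and then estimate the distance travelled. We show instead that $\|\nabla f(x_k)\|^2-Mf(x_k)$ is nondecreasing for an explicit constant $M$.

Our hypotheses are those of [3], together with a condition, A.4 below, which ensures that the smoothness of $f$ can be used at late trial points. The proof in [3] takes this for granted, and without some such condition the first part is false.

**Synopsis.** Section 2 states the assumptions and the algorithm, and discusses earlier work. Section 3 contains the entire proof. Section 4 compares it with previous arguments. Section 5 examines the domain condition and weakens Lipschitz continuity of the gradient to uniform continuity. Section 6 is a summary.

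## 2 Preliminaries

We wish to minimize $f:H\to\mathbb R$ over a real Hilbert space $H$, starting from $x_0$. Let $\Omega$ be an open convex set containing $\mathcal L=\{x: f(x)\le f(x_0)\}$. The assumptions of [3] are

**A.1** $f$ is Fréchet differentiable on $\Omega$;

**A.2** $\inf f>-\infty$;

**A.3** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

At the iterate $x_k$ we have a trust radius $\Delta_k>0$, an approximate gradient $g_k$, and a self-adjoint operator $B_k$. The actual and predicted reductions for a trial step $s_k$ are

$$\mathrm{ared}_k=f(x_k)-f(x_k+s_k),\qquad \mathrm{pred}_k=-\langle g_k,s_k\rangle-\tfrac12\langle B_ks_k,s_k\rangle. \tag{1}$$

The algorithm sees only a computed reduction $\mathrm{cred}_k$, the difference of two approximate function values. This must satisfy

$$|\mathrm{ared}_k-\mathrm{cred}_k|\le \xi_{f,1}\,\mathrm{pred}_k, \tag{2}$$

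$$|\mathrm{ared}_k-\mathrm{cred}_k|\le \xi_{f,2}\,|\mathrm{cred}_k|. \tag{3}$$

For the gradient error $e_k=g_k-\nabla f(x_k)$ we consider the one-sided condition

$$\langle e_k,g_k\rangle\le\xi_g\|g_k\|^2 \tag{4}$$

and the stronger condition

$$\|e_k\|\le\xi_g\|g_k\|. \tag{5}$$

**Algorithm (1)** (Carter [3]). Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, and tolerances with

$$\xi_g+\xi_{f,1}<1-\eta_2,\qquad \xi_{f,2}<1. \tag{6}$$

Given $x_0$, $\Delta_0$, $g_0$ and $B_0$, repeat the following for $k=0,1,\dots$

(a) Choose a trial step $s_k$.

(b) Evaluate $f$ accurately enough for (2) and (3) to hold, and put $\rho_k=\mathrm{cred}_k/\mathrm{pred}_k$.

(c) Choose $\Delta_{k+1}$ in $(0,\gamma_1\Delta_k]$ if $\rho_k<\eta_1$, in $(0,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\Delta_k,\gamma_2\Delta_k]$ if $\rho_k\ge\eta_2$.

(d) If $\rho_k\ge\eta_1$, call the iteration *successful*, put $x_{k+1}=x_k+s_k$, and form $g_{k+1}$ and $B_{k+1}$. Otherwise carry over $x_k$, $g_k$ and $B_k$ unchanged.

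Four comments will place the analysis in context.

1. As in [3], we consider an infinite run with every $g_k\ne0$. Condition (7) below then gives $\mathrm{pred}_k>0$, so $s_k\ne0$. It also follows from (2) that $\xi_{f,1}\ge0$, and hence from (6) that $\xi_g<1$.

2. The proof in [3] integrates $\nabla f$ along each trial step, so it presupposes that the trial points lie in $\Omega$. We need no more than the following.

   **A.4** Either $\Omega$ contains every trial point $x_k+s_k$, or $\Omega$ contains the closure of $\mathcal L$.

   The second alternative is automatic if $f$ is continuous, or merely lower semicontinuous, since $\mathcal L$ is then closed.

3. The finite dimensional case with exact function values and condition (5) is treated in [4]. The idea of showing that the radii are summable when the gradients stay away from zero goes back to Powell [9]. Our first proof follows that plan. It is close to that of Garreis and Ulbrich [7, Lemmas 3.1 and 3.2], who also estimate the reduction up to $o(\Delta_k)$. They require the gradient error to vanish with $\Delta_k$, which neither (4) nor (5) implies. Accounting for the radius and the objective in a single inequality is familiar from stochastic trust region analysis [5].

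4. The classical passage from lower limit to limit is due to Thomas [13]; see also [11], [6, Theorem 6.4.6] and [8, Theorem 4.6]. The nearest precedent we know for our replacement is Bottou's analysis of stochastic gradient descent [2], which proves that the squared gradient norm converges by bounding its increments. Tao [12] uses a related device for Barbalat's lemma. We have not seen inequality (14) below in the trust region literature.

## 3 Convergence Results

We use the same properties of the steps and models as [3], where they are numbered (21), (22), (23) and (26). For constants $c_1\in(0,1)$, $c_2>0$, $c_3\in[1,2]$ and $c_4$, they are

$$\mathrm{pred}_k\ge\tfrac12c_1\|g_k\|\min\{\Delta_k,\|g_k\|/c_2\}, \tag{7}$$

$$\|s_k\|\le c_3\Delta_k, \tag{8}$$

$$\Big(\liminf_{k\to\infty}\|g_k\|>0\ \text{ and }\ \Delta_k\to0\Big)\ \Longrightarrow\ \frac{-\langle g_k,s_k\rangle}{\|g_k\|\,\|s_k\|}\to1, \tag{9}$$

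$$\langle B_ks,s\rangle\ge-c_4\|s\|^2\quad\text{for all } s\in H. \tag{10}$$

Write $\delta_k=f(x_k)-f(x_{k+1})$ and $\kappa=\frac12c_1\eta_1(1-\xi_{f,2})>0$. We begin with the standard decrease estimate.

**Lemma 3.1.** *Let A.2, (3) and (7) hold. At every successful iteration of Algorithm (1),*

$$\delta_k\ge\kappa\|g_k\|\min\{\Delta_k,\|g_k\|/c_2\}. \tag{11}$$

*Consequently the iterates lie in $\mathcal L$, the values $f(x_k)$ decrease to a finite limit $f^*$, and $\sum_k\delta_k<\infty$.*

**Proof.** At a successful iteration $\mathrm{cred}_k\ge\eta_1\mathrm{pred}_k>0$, and (3) gives $\delta_k=\mathrm{ared}_k\ge(1-\xi_{f,2})\,\mathrm{cred}_k$. Now (7) yields (11). At all other iterations $\delta_k=0$, so the remaining claims follow from A.2. □

The next result is Theorem 3.3 of [3], with A.4 made explicit.

**Theorem 3.2.** *Let A.1–A.4 hold, and let Algorithm (1) be run with steps and models satisfying (7)–(10) and with errors satisfying (2)–(4). Then $\liminf_{k\to\infty}\|g_k\|=0$.*

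**Proof.** Suppose instead that $\|g_k\|\ge\varepsilon>0$ for all large $k$. Since $\delta_k\to0$, the minimum in (11) must equal $\Delta_k$ at all late successful iterations, and there $\Delta_k\le\delta_k/(\kappa\varepsilon)$. By step (c), every iteration from some index $K$ on, successful or not, therefore satisfies

$$\Delta_{k+1}\le\gamma_1\Delta_k+\frac{\gamma_2}{\kappa\varepsilon}\,\delta_k. \tag{12}$$

Summing gives $(1-\gamma_1)\sum_{k=K}^N\Delta_k\le\Delta_K+\frac{\gamma_2}{\kappa\varepsilon}\sum_k\delta_k$ for all $N\ge K$, so $\sum_k\Delta_k<\infty$. By (8), $x_k$ and $x_k+s_k$ converge to a common limit in the closure of $\mathcal L$. Hence $\{\nabla f(x_k)\}$ is bounded by A.3, and the segment from $x_k$ to $x_k+s_k$ lies in $\Omega$ for large $k$ by A.4.

By (9), the unit vectors $s_k/\|s_k\|$ and $-g_k/\|g_k\|$ have inner product tending to one, so their difference tends to zero. Thus

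$$\begin{aligned}
\mathrm{ared}_k&=-\langle\nabla f(x_k),s_k\rangle+o(\Delta_k) &&\text{by A.3 and (8)}\\
&=\frac{\|s_k\|}{\|g_k\|}\langle\nabla f(x_k),g_k\rangle+o(\Delta_k) &&\text{since }\{\nabla f(x_k)\}\text{ is bounded}\\
&\ge(1-\xi_g)\|g_k\|\,\|s_k\|+o(\Delta_k) &&\text{by (4)}\\
&\ge(1-\xi_g)\,\mathrm{pred}_k+o(\Delta_k),
\end{aligned} \tag{13}$$

where the last line uses $\mathrm{pred}_k\le\|g_k\|\|s_k\|+\frac12c_4\|s_k\|^2$, from (1) and (10).

By (7), $\mathrm{pred}_k\ge\frac12c_1\varepsilon\Delta_k$ for large $k$. Dividing (13) by $\mathrm{pred}_k$ and using (2), we obtain $\rho_k\ge1-\xi_g-\xi_{f,1}+o(1)$. By (6), this exceeds $\eta_2$ for all large $k$. The positive radii are then eventually nondecreasing, which contradicts $\sum_k\Delta_k<\infty$. □

The following result contains Theorem 3.4 of [3]. It uses neither A.4 nor the rule for updating the radius.

**Theorem 3.3.** *Let A.1–A.3 hold, and let Algorithm (1) be run with (3), (7) and (8), and with (5) for any constant $\xi_g<1$. Put $M=4\max\{Lc_3,2c_2\}/\kappa$. Then for every $k$,*

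$$\|\nabla f(x_k)\|^2-\|\nabla f(x_{k+1})\|^2\le M\big(f(x_k)-f(x_{k+1})\big). \tag{14}$$

*If in addition $\liminf_{k\to\infty}\|g_k\|=0$, then $\lim_{k\to\infty}\|g_k\|=\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.*

**Proof.** Let $a_k=\|\nabla f(x_k)\|$. By (5), $(1-\xi_g)\|g_k\|\le a_k\le2\|g_k\|$.

At an unsuccessful iteration both sides of (14) vanish. At a successful one, $a_k-a_{k+1}$ is at most $Lc_3\Delta_k$ by A.3 and (8), and at most $2\|g_k\|$ because $a_{k+1}\ge0$. Hence, by (11),

$$a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1})\le4\|g_k\|\min\{Lc_3\Delta_k,\,2\|g_k\|\}\le M\delta_k,$$

which is (14).

Summing (14) gives $a_k^2\le a_m^2+M(f(x_k)-f^*)$ for all $m>k$. If $\liminf\|g_m\|=0$, then $\liminf a_m=0$, and so

$$(1-\xi_g)^2\|g_k\|^2\le a_k^2\le M\big(f(x_k)-f^*\big)\to0.\qquad\square$$

Since (5) implies (4), the two theorems together give the full result.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, with (5) in place of (4), both $\|g_k\|$ and $\|\nabla f(x_k)\|$ tend to zero.*

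## 4 Comparing the convergence arguments

Section 3 relies on no outside result beyond elementary calculus and the completeness of $H$. We now indicate which parts of the earlier proofs have been removed.

For the lower limit, [3] first proves a model error lemma and a lemma bounding $\nabla f$ throughout the interior of the level set. It then decomposes $s_k$ orthogonally and estimates $1-\rho_k$ by a quotient involving sines and cosines. In our proof, (12) gives both $\Delta_k\to0$ and convergence of the iterates, so the required gradient bound is immediate. Inequality (12) also avoids the division into runs of unsuccessful iterations, and the separate case of finitely many successes, found in [7].

The chain (13) replaces the model error lemma and the quotient. Comparing $\mathrm{ared}_k$ with $\mathrm{pred}_k$ before dividing has a further benefit. The second inequality of display (38) in [3] enlarges a denominator, which goes in the wrong direction when the numerator is positive. No such step occurs in (13).

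For the full limit, the arguments in [3, 6, 8] share the following steps:

1. Choose a threshold for the gradient, or a ball about an iterate.
2. Introduce the first later index at which the threshold is crossed or the ball is left.
3. Bound the decrease in $f$ from below in terms of the length of the intervening path.
4. Relate that length to the change in the gradient.

This remains the method in recent work; see [1, Theorem 4.6] and [10, Theorem 2.4]. With inexact gradients, [3] must also tune the threshold to $\xi_g$ and control the errors at both ends of the path.

The proof of Theorem 3.3 has no threshold, stopping index or path length. The two entries of the minimum in (11) correspond to two evident bounds on the fall of the gradient norm: it is limited by the step length, and the norm cannot fall below zero. The second bound handles steps that are long relative to the gradient, and it is the reason for estimating decreases of the norm rather than increases. The final display of the proof also recovers Carter's quantitative bound on $\|g_k\|^2$ by a multiple of $f(x_k)-f^*$.

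## 5 Extensions To Theory

We first show that A.4 cannot simply be deleted. Take $H=\mathbb R$, $x_0=1$ and $\Omega=(0,\infty)$, and let $f(x)=x$ for $x>0$ and $f(x)=2$ for $x\le0$. Then $\mathcal L=(0,1]$ and A.1–A.3 hold. Use exact function and gradient values, zero tolerances, $B_k=0$ and $s_k=-\Delta_k$. A step is accepted exactly when its trial point is positive, and (2)–(10) all hold. Nevertheless $g_k=1$ for every $k$.

This is the only kind of failure possible. The proof of Theorem 3.2 reaches its contradiction whenever the limit of the iterates belongs to $\Omega$. So if A.4 is dropped from that theorem, then either $\liminf\|g_k\|=0$, or the iterates converge to a point $x^*\notin\Omega$. In the latter case $f(x^*)>f(x_0)\ge f(x_k)$ for all $k$, so $f$ is not lower semicontinuous at $x^*$.

Next, the constant in (5) need not be the one in (4). Theorem 3.3 requires only that it be less than one. We therefore also obtain the version with two gradient tolerances given in Section 5 of [3].

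Finally, the same method works under uniform continuity of the gradient, an assumption that is classical for exact evaluations [9].

**Proposition 5.1.** *Theorem 3.2 and Corollary 3.4 remain true if A.3 is replaced by uniform continuity of $\nabla f$ on $\Omega$.*

**Proof.** In Theorem 3.2, A.3 served only to bound $\nabla f$ along the Cauchy sequence $\{x_k\}$ and to give the first line of (13). Uniform continuity suffices for both.

Now assume (5) and fix $\varepsilon>0$. The set $Z=\{x\in\Omega:\|\nabla f(x)\|\le2\varepsilon\}$ contains $x_m$ for infinitely many $m$. Put $d_k=\min\{1,\operatorname{dist}(x_k,Z)\}$ and $M_\varepsilon=\max\{c_3,c_2/\varepsilon\}/(\kappa\varepsilon)$. If iteration $k$ is successful and $x_k\notin Z$, then $\|g_k\|>\varepsilon$, and (8) and (11) give

$$d_k-d_{k+1}\le\min\{c_3\Delta_k,1\}\le M_\varepsilon\delta_k.$$

In every other case $d_k-d_{k+1}\le0\le M_\varepsilon\delta_k$. Summing up to an index $m>k$ with $x_m\in Z$ gives $d_k\le M_\varepsilon(f(x_k)-f^*)\to0$. Uniform continuity now yields $\limsup\|\nabla f(x_k)\|\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $\nabla f(x_k)\to0$, and (5) gives $g_k\to0$. □

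## 6 Summary

We have proved both parts of Carter's convergence theorem with his step conditions and error tolerances, making explicit the domain condition on which the first part depends. Under the one-sided condition (4), summing (12) and applying the first order estimate (13) gives $\liminf\|g_k\|=0$. Under the norm condition (5), summing (14) then shows that the true and approximate gradients both converge to zero.
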